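\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ut}{\hat u_\tau}
\newcommand{\utj}{\hat u_{\tau,j}}
\newcommand{\xt}{\hat x_\tau}
\newcommand{\xtj}{\hat x_{\tau,j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\St}{St}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Sharp dimension-free bounds and a corrected stationary phase approximation for the Bayesian lasso and elastic net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition function $Z$ of the Bayesian lasso and elastic net has a stationary phase approximation $\hat Z$, due to Michoel, which costs one convex optimization and one determinant. It was proposed as an asymptotic equivalence at low temperature and fixed dimension. Here we prove that
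$(\sqrt{2\pi}/e)^{d}\le Z/\hat Z\le(\sqrt{2\pi})^{d}$
for every design, response, penalty and temperature, where $d$ is the effective number of degrees of freedom at the saddle point. Both bases are optimal, and the lasso with more predictors than samples is included. The sum of squared leverages controls both $|\ln(Z/\hat Z)|$ and the error in the posterior mean, with no further dependence on dimension. We also compute the zero-temperature limit of $Z/\hat Z$. For generic data it equals our lower bound, so the original equivalence misses a factor $\sqrt{2\pi}/e$ for every selected predictor. An explicit correction gives a formula whose relative error vanishes, at a dimension-free rate, in models combining strong predictors with many weak ones.
\end{abstract}

\section{Introduction}

The lasso \cite{tib} and the elastic net \cite{zou} estimate regression coefficients by the mode of a posterior distribution whose prior has a cusp at zero. Model evidence, posterior means and marginal densities all require the normalizing constant of this distribution, or its derivatives, and are usually obtained by sampling \cite{park,hans}. Michoel \cite{michoel} proposed a deterministic alternative. He wrote the normalizing constant as a Fourier integral and applied the saddle point method, with the poles coming from the prior included in the exponent. The resulting formula is cheap and agreed closely with Gibbs sampling in his experiments. His main theorem asserts that it is asymptotically exact as the temperature tends to zero with all other parameters fixed. It gives no estimate at a given temperature, or when the number of predictors grows.

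General results on high-dimensional integrals do not fill this gap. Expansions of Laplace integrals \cite{kk} require smoothness. Error bounds for saddlepoint approximations \cite{tangreid,kats} concern nearly Gaussian situations, such as averages of many independent vectors. In the present problem the saddle point approaches a pole for each selected predictor, a situation in which Gaussian approximations are known to need modification \cite{bleistein}. Work specific to the Laplace prior has addressed the risk of the posterior mean \cite{dgp} and the low-temperature scaling of the posterior \cite{dermoune}.

The closest results come from convex geometry. The ratio of the partition function to its approximation is a normalized value of a log-concave density at its mean, in a dimension $r$ equal to the rank of the quadratic part of the energy. Entropy comparison with a Gaussian bounds the ratio below by $e^{-r/2}$. The slicing theorem \cite{kl} bounds it above by $e^{O(r)}$, and the recently announced sharp entropy inequality \cite{openai} improves this to $(2\pi)^{r/2}$. When the Gaussian likelihood is replaced by $r$ exact linear constraints, one obtains the volume formula of Barvinok and Hartigan \cite{bh}. For that formula Barvinok and Rudelson \cite{br} proved bounds which, in our normalization, are $e^{-r/2-o(r)}$ and $2.97^r$. For a single exact constraint, Tang \cite{tang} found the sharp lower bound $\sqrt{2\pi}/e$; see also \cite{ag}. All of these estimates count dimensions. For the elastic net, $r$ is the total number of predictors, however few of them affect the fit.

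This paper gives optimal bounds in terms of the effective degrees of freedom, which can be arbitrarily small compared with the rank. The main step is the lower bound. It replaces the oscillatory Fourier integral by an identity between positive integrals, to which the Brascamp--Lieb inequality applies without loss in the zero-temperature limit. The same method controls the posterior mean, and leads to a corrected approximation that remains accurate when the numbers of strong and weak predictors both grow.

\section{Analytic results}\label{sec:results}

We use the notation of \cite{michoel}. Let $C\in\R^{p\times p}$ be positive semidefinite, let $w$ belong to the range of $C$, and let $\mu,\tau>0$. The energy and partition function are
\[
H(x)=x^TCx-2w^Tx+2\mu\|x\|_1,\qquad Z=\int_{\R^p}e^{-\tau H(x)}\,dx,
\]
and $\E(x)$ denotes the mean of the posterior density $e^{-\tau H}/Z$. Regression of $y\in\R^n$ on $A\in\R^{n\times p}$, with noise variance $\sigma^2$ and ridge parameter $\lambda\ge0$, corresponds to
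\begin{equation}\label{eq:reg}
C=\frac{A^TA}{2n}+\lambda\Id,\qquad w=\frac{A^Ty}{2n},\qquad \tau=\frac n{\sigma^2}.
\end{equation}
Since $C$ may be singular, the case $\lambda=0$, $p>n$ is allowed. We write $\|v\|_C^2=v^TCv$, and $C_J$ for the principal submatrix on an index set $J$.

The saddle point equations
\begin{equation}\label{eq:saddle}
u=w-Cx,\qquad x_j=\frac{u_j}{\tau(\mu^2-u_j^2)},\qquad |u_j|<\mu,
\end{equation}
have a unique solution $(\ut,\xt)$ (Appendix~\ref{app:rep}). The stationary phase approximation is
\begin{equation}\label{eq:Zhat}
\hat Z=\Bigl(\frac{\mu}{\sqrt\tau}\Bigr)^p\frac{e^{\tau\xt^TC\xt}}{\sqrt{\det(C+D)}}\prod_{j=1}^p\frac1{\sqrt{\mu^2+\utj^2}},
\qquad D=\diag\Bigl(\frac{\tau(\mu^2-\utj^2)^2}{\mu^2+\utj^2}\Bigr).
\end{equation}
Its accuracy will be expressed through the \emph{leverages} and their first two power sums,
\[
h_j=[C(C+D)^{-1}]_{jj}\in[0,1),\qquad d_1=\sum_jh_j,\qquad d_2=\sum_jh_j^2 .
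\]
The trace $d_1$ is the effective number of degrees of freedom of a fit with quadratic penalty $D$, and $d_2\le d_1\le\rank C$.

\begin{thm}\label{thm:main}
For all $C,w,\mu,\tau$ as above,
\begin{equation}\label{eq:d1}
\Bigl(\frac{\sqrt{2\pi}}{e}\Bigr)^{d_1}\le\frac Z{\hat Z}\le\bigl(\sqrt{2\pi}\bigr)^{d_1},
\end{equation}
and neither base can be improved. Moreover,
\begin{equation}\label{eq:d2}
-\frac{d_2}3\le\ln\frac Z{\hat Z}\le 2d_2,
\end{equation}
and the posterior mean satisfies
\begin{equation}\label{eq:mean}
\tau\|\E(x)-\xt\|_C^2\le4d_2,\qquad \sqrt{2\tau}\,\|\E(x)-\xt\|_D\le7\sqrt{d_2}+11d_2 .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. Eq.~\eqref{eq:d1} places $\ln Z$ in a computable interval of length exactly $d_1$. Eq.~\eqref{eq:d2} shows that a weak predictor, with $h_j$ near zero, contributes only $O(h_j^2)$ to the error.

A strong predictor, with $h_j$ near one, contributes an error of order one. This error can be removed. Put $r_j=|\utj|/\mu$ and
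\begin{equation}\label{eq:Ztilde}
\rho_j=\sqrt{\pi(1+r_j^2)}\;e^{-2r_j/(1+r_j)},\qquad \tilde Z=\hat Z\prod_{j=1}^p\rho_j^{\,h_j^2}.
\end{equation}

\begin{thm}\label{thm:corr}
Let $\varepsilon=\sum_jh_j^2\sqrt{1-h_j}$. If $\varepsilon\le1/200$, then
\[
Z=\tilde Z\,\bigl(1+O(\varepsilon)\bigr),
\]
where the implied constant is absolute. In particular, it does not depend on $p$, $C$, $w$, $\mu$ or $\tau$.
\end{thm}

This is proved in Appendix~\ref{app:corr}. To see when $\varepsilon$ is small, suppose $C\succeq\lambda\Id$ with $\lambda>0$. The definitions and eq.~\eqref{eq:saddle} give
\begin{equation}\label{eq:hbounds}
h_j\le\frac{C_{jj}}{D_{jj}},\qquad 1-h_j=D_{jj}[(C+D)^{-1}]_{jj}\le\frac{D_{jj}}\lambda\le\frac1{2\tau\lambda\xtj^2}.
\end{equation}
If $s$ coordinates have $|\xtj|\ge\delta$ and the others have $|\utj|\le\mu-\delta$, then $\varepsilon=O(s/\sqrt\tau+p/\tau^2)$, with a constant depending only on $\lambda,\mu,\delta$ and $\max_jC_{jj}$.

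We next return to the limit considered in \cite{michoel}. Fix $w$, $\mu$ and a positive definite $C$. For an entire function $Q$, the generalized partition function is
\[
Z[Q]=\frac1{(\pi\tau)^{p/2}\sqrt{\det C}}\int_{\R^p}e^{-\tau(k-iw)^TC^{-1}(k-iw)}Q(-ik)\prod_{j=1}^p\frac{\mu}{k_j^2+\mu^2}\,dk,
\]
and $Z[1]=Z$ by Parseval's identity. Let $\hat x$ minimize $H$, put $\hat u=w-C\hat x$, and define the selected and transition coordinates by
\[
I=\{j:\hat x_j\ne0\},\qquad T=\{j:\hat x_j=0,\ |\hat u_j|=\mu\}.
\]
Let $\bar C=C_T-C_{T,I}C_I^{-1}C_{I,T}$. There is a unique diagonal matrix $V$ with $\sgn V_{jj}=\sgn\hat u_j$ for $j\in T$ such that every row of $M_*=V\bar CV$ sums to one.

\begin{thm}\label{thm:limit}
Let $C$ be positive definite, and let $Q$ be entire with $|Q(z)|\le ae^{b\|z\|^2}$ for some $a,b$. Then
\begin{equation}\label{eq:limit}
\lim_{\tau\to\infty}\frac{Z[Q]}{\hat Z}=\Bigl(\frac{\sqrt{2\pi}}e\Bigr)^{|I|}L_T\,Q(\hat u),
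\qquad
L_T=e^{-|T|/2}\sqrt{\det(\Id+M_*)}\int_{(0,\infty)^{|T|}}e^{-\xi^TM_*\xi/2}\,d\xi,
\end{equation}
with $L_\emptyset=1$. If $T=\emptyset$, then $d_1\to|I|$, so the lower bound in eq.~\eqref{eq:d1} is attained in the limit.
\end{thm}

The proof is in Appendix~\ref{app:limit}. Theorem 1 of \cite{michoel} states that $Z[Q]\sim\hat Z\,Q(\ut)$. For $Q=1$ and $T=\emptyset$, eq.~\eqref{eq:limit} shows that this holds only if $\hat x=0$. The discrepancy arises in Lemma 3 of that paper. For $j\in I$ the saddle point is at distance of order $1/\tau$ from a pole, so the $m$th Taylor coefficient of the remainder there has order $\tau^m$, and the higher terms cannot be neglected. The missing factor cancels from $Z[Q]/Z$, which is consistent with the accuracy reported in \cite{michoel} for quantities defined by ratios.

Although the uncorrected formula is generally not exact at low temperature, it can become exact at fixed temperature as predictors are added.

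\begin{cor}\label{cor}
In eq.~\eqref{eq:reg}, let $\lambda=0$ and $\|y\|^2=n$. Let $\pi_*$ be the largest diagonal entry of the orthogonal projection onto the row space of $A$. If $n\pi_*\le\sigma^2$, then for every $\mu>0$,
\[
|\ln(Z/\hat Z)|\le12\,n\pi_*,\qquad \|A(\E(x)-\xt)\|^2\le48\,\sigma^2n\pi_* .
\]
\end{cor}

For designs with $\pi_*=O(n/p)$ and fixed $\sigma^2$, both errors vanish when $p/n^2\to\infty$, uniformly in the response and the penalty (Appendix~\ref{app:cor}).

Finally, marginal posterior densities and posterior predictive densities are explicit multiples of ratios of partition functions of the same form \cite[Section 2]{michoel}. Applying Theorem~\ref{thm:main} to numerator and denominator gives computable upper and lower envelopes for these densities at every point, including the tails.

\section{Numerical examples}

For one predictor, $Z$ is a sum of two Gaussian tail integrals, and the results can be compared with exact values. Table~\ref{tab} lists five cases. All entries are evaluations of closed formulas, and no simulation is involved.

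\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Case ($p=1$)&$h_1$&Lower bound&$Z/\hat Z$&Upper bound&$Z/\tilde Z$\\
\midrule
$|w|<\mu$, $\tau\to\infty$&$0$&$1$&$1$&$1$&$1$\\
$|w|=\mu$, $\tau\to\infty$&$1/2$&$0.960$&$\sqrt{\pi/e}\approx1.075$&$1.583$&$1.097$\\
$|w|>\mu$, $\tau\to\infty$&$1$&$0.922$&$\sqrt{2\pi}/e\approx0.922$&$2.507$&$1$\\
$w=0$, $\tau\mu^2=C$&$1/2$&$0.960$&$1.072$&$1.583$&$0.929$\\
$w=0$, $\mu\to0$&$1$&$0.922$&$\sqrt\pi\approx1.772$&$2.507$&$1$\\
\bottomrule
\end{tabular}
\caption{Exact ratios, and the bounds of eq.~\eqref{eq:d1}.}\label{tab}
\end{table}

The family $w=0$ also shows that both exponents in the definition of $\varepsilon$ are correct. With $s=\tau\mu^2/C$ we have
\[
h_1=\frac1{1+s},\qquad \rho_1=\sqrt\pi,\qquad \frac Z{\hat Z}=\sqrt{\pi(1+s)}\,e^s\erfc(\sqrt s).
\]
As $s\to0$, $\ln(Z/\tilde Z)\sim-2\sqrt{(1-h_1)/\pi}$. As $s\to\infty$, $\ln(Z/\hat Z)\sim\frac38h_1^2$ and $\ln(Z/\tilde Z)\sim(\frac38-\frac12\ln\pi)h_1^2$.

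For diagonal $C$ the ratios multiply over coordinates. With fifty selected predictors at low temperature, for example, $\hat Z$ overestimates $Z$ by a factor of about $58$, whereas $Z/\tilde Z\to1$.

\section{Conclusions}

The error of the stationary phase approximation is governed by the leverages at the saddle point. They are obtained from the matrix $C+D$ already used in the approximation, so every evaluation of $\hat Z$ or $\xt$ can be accompanied by a rigorous error bound. The correction in eq.~\eqref{eq:Ztilde} matters most when comparing the evidence for models with different numbers of selected predictors.

The bases in eq.~\eqref{eq:d1} are optimal. The order $d_2$ in eq.~\eqref{eq:d2} is attained with either sign, but we do not claim that its constants, or those in eq.~\eqref{eq:mean} and Theorem~\ref{thm:corr}, are best possible. Theorem~\ref{thm:corr} does not cover leverages of intermediate size. These occur at transition coordinates, where Theorem~\ref{thm:limit} shows that an exact correction involves a multivariate Gaussian orthant integral.

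\appendix
\begin{center}{\Large\textbf{Appendices}}\end{center}

\section{Basic results}

\subsection{The saddle point and shifted Laplace distributions}\label{app:rep}

Let $C^+$ be the pseudoinverse of $C$. The strictly convex function
\begin{equation}\label{eq:barrier}
(w-u)^TC^+(w-u)-\frac1\tau\sum_j\ln(1-u_j^2/\mu^2)
\end{equation}
has a unique minimizer on the intersection of $(-\mu,\mu)^p$ with the range of $C$. Its stationarity condition is eq.~\eqref{eq:saddle}, which proves existence and uniqueness of $(\ut,\xt)$.

We now interpret the contour shift of \cite{michoel} as an exponential tilt. Since $w=\ut+C\xt$,
\[
H(x)=\|x-\xt\|_C^2-\xt^TC\xt+2\sum_j(\mu|x_j|-\utj x_j).
\]
The function $e^{-2\tau(\mu|x_j|-\utj x_j)}$ has integral $\mu/[\tau(\mu^2-\utj^2)]$. After normalization it is the density of
\[
\frac{\xi_j^+}{2\tau(\mu-\utj)}-\frac{\xi_j^-}{2\tau(\mu+\utj)},
\]
where all $\xi_j^\pm$ are independent standard exponential variables. This variable has mean $\xtj$ and variance $1/(2\tau D_{jj})$. Its standardization is
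\begin{equation}\label{eq:Y}
Y_j=\alpha_j^+(\xi_j^+-1)-\alpha_j^-(\xi_j^--1),\qquad \alpha_j^\pm=\frac{\mu\pm\utj}{\sqrt{2(\mu^2+\utj^2)}},\qquad(\alpha_j^+)^2+(\alpha_j^-)^2=1.
\end{equation}
Comparison with eq.~\eqref{eq:Zhat} gives
\begin{equation}\label{eq:R}
\frac Z{\hat Z}=R:=\sqrt{\det(\Id+M)}\;\E\,e^{-\|Y\|_M^2/2},\qquad M=D^{-1/2}CD^{-1/2}.
\end{equation}
The leverages are the diagonal entries of $P=M(\Id+M)^{-1}$. We use this as their definition for an arbitrary positive semidefinite $M$.

Let $\phi_j$ be the density of $Y_j$. Under the posterior, $\sqrt{2\tau}D^{1/2}(x-\xt)$ has the law
\begin{equation}\label{eq:nu}
\nu_M(dy)\propto e^{-\|y\|_M^2/2}\prod_j\phi_j(y_j)\,dy .
\end{equation}
Writing $a\ge b$ for the two numbers $\alpha_j^\pm$, we have, up to a reflection,
\begin{equation}\label{eq:phi}
\phi_j(y)=\frac1{a+b}\begin{cases}e^{-(y+a-b)/a}&y\ge b-a,\\ e^{(y+a-b)/b}&y<b-a.\end{cases}
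\end{equation}
It follows that $\phi_j\le1$, $\sqrt{2\pi}\,\phi_j(0)=\rho_j$ and $|\ln\rho_j|\le1$. Also,
\begin{equation}\label{eq:lip}
|\phi_j(y)/\phi_j(0)-1|\le9|y|\qquad(y\in\R).
\end{equation}
Indeed, the ratio lies in $[0,e]$, which settles $|y|\ge1/4$. On $|y|<1/4$ the slope of $\ln\phi_j$ is at most $3$ in absolute value: either $a-b\ge1/4$ and only the slope $1/a\le\sqrt2$ occurs, or $b>1/3$. Since $3e<9$, eq.~\eqref{eq:lip} follows.

\subsection{Reduction to exponential variables}\label{app:lift}

Eq.~\eqref{eq:Y} reads $Y=U(\xi-\one)$, where $\xi$ has $2p$ independent standard exponential entries and $UU^T=\Id$. Replacing $M$ by $U^TMU$ leaves $\det(\Id+M)$ unchanged and replaces $P$ by $U^TPU$. The new leverages are $(\alpha_j^\pm)^2h_j$. Hence $d_1$ is unchanged and $d_2$ does not increase.

It therefore suffices to study the \emph{exponential model}, in which $M$ is any positive semidefinite $N\times N$ matrix and
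\[
R=\sqrt{\det(\Id+M)}\int_{(0,\infty)^N}e^{-\mathcal V(\xi)}\,d\xi,\qquad \mathcal V(\xi)=\sum_j\xi_j+\tfrac12\|\xi-\one\|_M^2 .
\]
Expectation under the density proportional to $e^{-\mathcal V}$ is written $\E_{\mathcal V}$. For the matrix $U^TMU$, the map $\xi\mapsto U(\xi-\one)$ sends this density to $\nu_M$. A plain $\E$ applied to a function of $\xi$ refers to independent standard exponentials.

For $z\in(0,\infty)^N$, define
\[
G(z)=\sum_j(\ln z_j+1-z_j)-\tfrac12\|z-\one\|_M^2,\qquad \partial_jG(z)=\frac1{z_j}-1-[M(z-\one)]_j .
\]
Expanding the square gives the identity
\begin{equation}\label{eq:tilt}
-\mathcal V(\xi)=G(z)+\nabla G(z)^T(\xi-z)-\tfrac12\|\xi-z\|_M^2-\sum_j\Bigl(\frac{\xi_j}{z_j}+\ln z_j\Bigr).
\end{equation}
The last term is the log-density of independent exponentials with means $z_j$. We write $z\circ\xi$ for the entrywise product.

\subsection{The Brascamp--Lieb inequality with a Gaussian factor}

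The geometric Brascamp--Lieb inequality \cite{bl,ball} states that if unit vectors $v_i\in\R^N$ and numbers $c_i>0$ satisfy $\sum_ic_iv_iv_i^T=\Id$, then
$\int\prod_if_i(v_i^T\zeta)^{c_i}d\zeta\le\prod_i(\int f_i)^{c_i}$
for all measurable $f_i\ge0$.

\begin{lem}\label{lem:bl}
Let $b_j\in\R^N$ be finitely many non-zero vectors, $S=\Id+\sum_jb_jb_j^T$ and $c_j=b_j^TS^{-1}b_j$. If $\eta$ is a standard Gaussian vector and $f_j\ge0$ are measurable, then
\[
\sqrt{\det S}\;\E_\eta\prod_jf_j(b_j^T\eta)\le\prod_j\Bigl(\frac1{\sqrt{2\pi c_j}}\int_\R f_j^{1/c_j}\Bigr)^{c_j}.
\]
\end{lem}
\begin{proof}
The unit vectors $v_j=S^{-1/2}b_j/\sqrt{c_j}$ satisfy $\sum_jc_jv_jv_j^T+S^{-1}=\Id$. The substitution $\eta=S^{-1/2}\zeta$ turns the left side into
\[
(2\pi)^{-N/2}\int e^{-\zeta^TS^{-1}\zeta/2}\prod_jf_j(\sqrt{c_j}\,v_j^T\zeta)\,d\zeta .
\]
Apply the geometric inequality to the $v_j$ together with an eigenbasis of $S^{-1}$, assigning to each eigenvector its eigenvalue as weight and the function $e^{-t^2/2}$. Then use $\sum_jc_j+\tr S^{-1}=N$.
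\end{proof}

\subsection{Inequalities for the Gamma function}

Define
\[
g(s)=\ln\Gamma(s+1)-s\ln s+s-\tfrac12\ln(2\pi),\qquad \St(s)=g(s)-\tfrac12\ln s .
\]
The function $\St$ is the remainder in Stirling's formula, and it decreases to zero by Binet's formula. Call a pair of positive numbers $(t,\ell)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
g(s)+\tfrac12+\tfrac12\ln t\le\ell s\qquad\text{for all }s>0.
\end{equation}
With $\gamma$ denoting Euler's constant, put
\[
c_0=g(1)=\ln\frac e{\sqrt{2\pi}}=0.08106\ldots,\quad \ell_0=1-\gamma=0.42278\ldots,\quad t_0=e^{2\ell_0-2c_0-1}=0.7286\ldots
\]

\begin{lem}\label{lem:adm}
The following pairs are admissible:
\begin{enumerate}
\item[(a)] $\bigl(t,\,-\ln(1-t/2)\bigr)$ for $0<t<2$;
\item[(b)] $\bigl(z^2t,\ \frac t{t_0}\frac{\ell_0^2z}{1-\gamma z}\bigr)$ for $0<t\le t_0$ and $0<z<1/\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\psi=\Gamma'/\Gamma$. Since $\psi'(s+1)<1/s$, the function $g'(s)=\psi(s+1)-\ln s$ decreases strictly from $\infty$ to $0$. Let $s(\ell)$ be its inverse, and let $m(\ell)=\max_s[g(s)-\ell s]$. Admissibility means $m(\ell)+\frac12+\frac12\ln t\le0$. We have
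\[
-m'(\ell)=s(\ell)=\frac{\kappa(s(\ell))}{e^\ell-1},\qquad \kappa(s)=e^{\psi(s+1)}-s .
\]
The inequality $\psi'(x)e^{\psi(x)}<1$ for $x>0$ \cite{egp} shows that $\kappa$ is decreasing. Its limit at infinity is $1/2$.

(a) Because $\kappa\ge1/2$, the function $m(\ell)+\frac12+\frac12\ln[2(1-e^{-\ell})]$ is non-increasing. As $\ell\to0$ we have $\ell s(\ell)\to1/2$ and $\St(s(\ell))\to0$, so this function tends to zero. It is therefore non-positive, which is (a).

(b) For $0<\varrho\le1$, monotonicity of $\St$ gives $g(s)+\frac12\ln\varrho\le g(\varrho s)$. Hence multiplying both entries of an admissible pair by $\varrho$ preserves admissibility, and we may assume $t=t_0$. Now $s(\ell_0)=1$ and $m(\ell_0)=-\frac12-\frac12\ln t_0$. If $\ell=\ell_0^2z/(1-\gamma z)$, then $1/z=\gamma+\ell_0^2/\ell$. We must thus prove
\begin{equation}\label{eq:mclaim}
m(\ell)-m(\ell_0)\le\ln(\gamma+\ell_0^2/\ell)\qquad(\ell>0).
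\end{equation}
Put $\kappa_0=\kappa(1)=e^{\ell_0}-1=0.5262\ldots$. The difference $\kappa(s(\ell))-\kappa_0$ has the sign of $\ell-\ell_0$. Integrating $m'$ from $\ell_0$ shows that eq.~\eqref{eq:mclaim} follows from the non-negativity of
\[
\Phi(\ell)=\kappa_0\ln\frac{1-e^{-\ell}}{1-e^{-\ell_0}}+\ln(\gamma+\ell_0^2/\ell).
\]
The derivative $\Phi'$ has the sign of the concave function
\[
q(\ell)=\kappa_0(\gamma\ell+\ell_0^2)-\ell_0^2(e^\ell-1)/\ell .
\]
We have $q(\ell_0)=0$, $q'(\ell_0)=2\gamma\kappa_0-\ell_0>0$ and $q(\infty)=-\infty$. So $\Phi$ decreases until $\ell_0$, then increases, and finally decreases. It remains to note that $\Phi(\ell_0)=0$ and
\[
\Phi(\infty)=\kappa_0\ln(1+1/\kappa_0)+\ln\gamma>0.56-0.55>0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work in the exponential model unless stated otherwise. By Appendix~\ref{app:lift}, the resulting bounds hold for the quantity $R$ in eq.~\eqref{eq:R} with any positive semidefinite $M$ and any variables of the form \eqref{eq:Y}.

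\subsection{A positive integral identity}

The change of variables below is a Gaussian-regularized version of the multiplicative scaling used in log-linear models \cite{birch}. Scaling of random exponential arrays was used for counting problems by Barvinok \cite{barv}. For a positive definite $N\times N$ matrix $K$, put
\[
\Lambda(K)=\tfrac12(\tr K-N-\ln\det K).
\]

\begin{lem}\label{lem:key}
Let $B\in\R^{N\times N}$ have non-zero columns $b_j$, let $K$ be positive definite, and put $t_j=b_j^TKb_j$. If every pair $(t_j,\ell_j)$ is admissible, then
\[
\E\exp\Bigl(-\tfrac12\|B(\xi-\one)\|^2+\sum_j\ell_j\xi_j\Bigr)\ge e^{-\Lambda(K)}.
\]
\end{lem}
\begin{proof}
Consider the map of $(0,\infty)^N\times\R^N$ to itself given by
\[
\xi_j'=\xi_je^{b_j^T\eta},\qquad \eta'=\eta-B(\xi-\one).
\]
It is bijective. Indeed, given $(\xi',\eta')$, the equation for $\eta$ is the stationarity condition of the strongly convex function
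\[
\tfrac12\|\eta-\eta'\|^2+\sum_j\bigl(\xi'_je^{-b_j^T\eta}+b_j^T\eta\bigr).
\]
Its Jacobian determinant is $e^{\sum_jb_j^T\eta}\det S>0$, where $S=\Id+\sum_j\xi_jb_jb_j^T$. Pull back the probability density $(2\pi)^{-N/2}\exp(-\sum_j\xi_j'-\|\eta'\|^2/2)$ under this map. With $\omega(a)=e^a-1-a$, the result is
\begin{equation}\label{eq:identity}
1=\E\bigl[e^{-\|B(\xi-\one)\|^2/2}\,W(\xi)\bigr],\qquad W(\xi)=\det S\;\E_\eta\exp\Bigl(-\sum_j\xi_j\omega(b_j^T\eta)\Bigr).
\end{equation}
It suffices to show that $\ln W(\xi)\le\Lambda(K)+\sum_j\ell_j\xi_j$ for every $\xi$.

Put $s_j=1/(b_j^TS^{-1}b_j)$ and $c_j=\xi_j/s_j$. Apply Lemma~\ref{lem:bl} to the vectors $\sqrt{\xi_j}\,b_j$ and the functions $f_j(a)=\exp[-\xi_j\omega(a/\sqrt{\xi_j})]$. Since
\[
\sqrt{\frac s{2\pi}}\int_\R e^{-s\omega(a)}da=\sqrt{\frac s{2\pi}}\,e^ss^{-s}\Gamma(s)=e^{\St(s)},
\]
we obtain, using admissibility in the second step,
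\begin{equation}\label{eq:W}
\ln W\le\tfrac12\ln\det S+\sum_jc_j\St(s_j)\le\tfrac12\ln\det S+\sum_j\ell_j\xi_j-\tfrac12\sum_jc_j\bigl[1+\ln(t_js_j)\bigr].
\end{equation}
Let $\Theta=S^{1/2}KS^{1/2}$ and $v_j=\sqrt{s_j}\,S^{-1/2}b_j$. The $v_j$ are unit vectors with $\sum_jc_jv_jv_j^T=\Id-S^{-1}$. By concavity of the logarithm, $\ln(t_js_j)=\ln(v_j^T\Theta v_j)\ge v_j^T(\ln\Theta)v_j$. As $\Id+\ln\Theta\preceq\Theta$,
\begin{align*}
\sum_jc_j\bigl[1+\ln(t_js_j)\bigr]&\ge\tr\bigl[(\Id-S^{-1})(\Id+\ln\Theta)\bigr]\\
&\ge N+\ln\det\Theta-\tr(S^{-1}\Theta)=\ln\det S-2\Lambda(K).
\end{align*}
Substitution in eq.~\eqref{eq:W} finishes the proof.
\end{proof}

\subsection{Removing the exponential tilt}

Lemma~\ref{lem:key} bounds a tilted integral. We remove the tilt by moving the centre $z$ in eq.~\eqref{eq:tilt}. A coordinate with $M_{jj}=0$ contributes a factor one to $R$ and has zero leverage, so for the lower bounds we delete all such coordinates.

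\begin{lem}\label{lem:centre}
Let $K$ be positive definite, $t_j=(M^{1/2}KM^{1/2})_{jj}$ and $\theta\ge1$. For each $j$, let $\ell_j$ be a continuous function on an interval $(0,\bar z_j)$ with $1<\bar z_j<\infty$. Suppose that $\ell_j$ tends to $0$ at the left endpoint and to $\infty$ at the right endpoint, and that $(z^2t_j,\ell_j(z))$ is admissible throughout the interval. Then
\[
\ln R\ge\tfrac12\ln\det(\Id+M)-\Lambda(K)-\sum_j\sup_{0<z<\bar z_j}F_j(z),
\]
where
\[
F_j(z)=\ell_j(z)\Bigl(\frac\theta z-\theta+1\Bigr)-(\theta-1)\frac{(z-1)^2}z .
\]
\end{lem}
\begin{proof}
Maximize $G(z)-\sum_j\int_1^{z_j}\ell_j(a)\,da/a$ over the box $\prod_j[\delta,\bar z_j-\delta]$. For small $\delta$, the $j$th partial derivative is positive on the lower $j$th face and negative on the upper one, since $M(z-\one)$ stays bounded. The maximizer $z$ is therefore interior. Writing $\ell_j=\ell_j(z_j)$, it satisfies
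\begin{equation}\label{eq:crit}
z_j\partial_jG(z)=\ell_j .
\end{equation}
By eq.~\eqref{eq:tilt}, and Lemma~\ref{lem:key} with $B=M^{1/2}\diag(z)$,
\[
\int e^{-\mathcal V}=e^{G(z)}\,\E\exp\Bigl(-\tfrac12\|z\circ(\xi-\one)\|_M^2+\sum_j\ell_j(\xi_j-1)\Bigr)\ge\exp\Bigl(G(z)-\sum_j\ell_j-\Lambda(K)\Bigr).
\]
Multiplying eq.~\eqref{eq:crit} by $(z_j-1)/z_j$ and summing gives
\[
\|z-\one\|_M^2=\sum_j\Bigl[\ell_j\Bigl(\frac1{z_j}-1\Bigr)-\frac{(z_j-1)^2}{z_j}\Bigr].
\]
In the definition of $G$, use $\frac12\|z-\one\|_M^2\le\theta\|z-\one\|_M^2$ and $z_j-1-\ln z_j\le(z_j-1)^2/z_j$. This yields $-G(z)+\sum_j\ell_j\le\sum_jF_j(z_j)$.
\end{proof}

\subsection{The lower bounds}

\paragraph{Eq.~\eqref{eq:d1}.}
Let $k(\beta)=\min(1,t_0/\beta)$, with $k(0)=1$, and take $K=(\Id+M)^{-1}k(P)$. Then $t_j=[Pk(P)]_{jj}\le t_0$. By Lemma~\ref{lem:adm}(b), we may apply Lemma~\ref{lem:centre} with
\[
\ell_j(z)=\frac{t_j}{t_0}\,\frac{\ell_0^2z}{1-\gamma z},\qquad\bar z_j=\frac1\gamma,\qquad\theta=\frac1{\ell_0}.
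\]
Here $\theta/z-\theta+1=(1-\gamma z)/(\ell_0z)$, so $F_j\le\ell_0t_j/t_0$. Since $(\Id+M)^{-1}=\Id-P$, we obtain $-\ln R\le\sum_\beta\chi(\beta)$, where the sum is over the eigenvalues of $P$ and
\[
\chi(\beta)=\tfrac12\bigl[k(\beta)-1-\ln k(\beta)\bigr]+c'\beta k(\beta),\qquad c'=\frac{\ell_0}{t_0}-\frac12=0.0802\ldots<c_0 .
\]
On $[0,t_0]$ we have $\chi(\beta)=c'\beta\le c_0\beta$. On $[t_0,1]$ the function $\chi$ is convex, because $\chi''(\beta)=(2t_0-\beta)/(2\beta^3)>0$, and
\[
\chi(1)=\ell_0-\tfrac12-\tfrac12\ln t_0=c_0 .
\]
Hence $\chi(\beta)\le c_0\beta$ on all of $[0,1]$, and $\ln R\ge-c_0d_1$.

\paragraph{Eq.~\eqref{eq:d2}.}
Take $K=(\Id+M)^{-1}$, so that $t_j=h_j$ and $\frac12\ln\det(\Id+M)-\Lambda(K)=d_1/2$. By Lemma~\ref{lem:adm}(a), we may take
\[
\ell_j(z)=-\ln(1-z^2h_j/2),\qquad\bar z_j=\sqrt{2/h_j},\qquad\theta=4 .
\]
It suffices to show that $F_j\le h/2+h^2/3$, where $h=h_j$. For $z\ge4/3$ we have $F_j(z)\le0$. For $z<4/3$, the inequality $-\ln(1-a)\le a+a^2/[2(1-a)]$ gives
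\[
F_j(z)\le\frac h2\,z(4-3z)+\frac{h^2}4\,f(z)-\frac{3(z-1)^2}z,\qquad f(z)=\frac{z^3(4-3z)}{2-z^2}.
\]
If $1\le z<4/3$, then $z(4-3z)\le1$, and $f(z)\le4/3$ because
\[
4(2-z^2)-3z^3(4-3z)=(3z^2-2z-2)^2+4(z-1)^2 .
\]
This gives the required bound. If $z\le1$, then $f(z)\le1$ and $z(4-3z)\le1+2(1-z)$, so
\[
F_j(z)\le\frac h2+\frac{h^2}4+h(1-z)-3(1-z)^2\le\frac h2+\frac{h^2}3 .
\]
Thus $\ln R\ge-d_2/3$.

\subsection{The upper bounds}

The first upper bound adapts the direct use of the Brascamp--Lieb inequality for sections of cubes and simplices \cite{ball,webb}. By continuity, assume that $M$ is invertible. Let $\phi$ be the density of $\xi_j-1$, so that $\int\phi^{1/c}=c$. Apply Lemma~\ref{lem:bl} to the columns $b_j$ of $M^{-1/2}$, for which $c_j=1-h_j$. This gives
\[
R=(2\pi)^{N/2}\sqrt{\det(\Id+M^{-1})}\;\E_\eta\prod_j\phi(b_j^T\eta)\le(2\pi)^{d_1/2}\prod_j(1-h_j)^{(1-h_j)/2}\le(2\pi)^{d_1/2}.
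\]

For the second upper bound we follow the case distinction of Ball \cite{ball} and Barvinok and Rudelson \cite{br}, keeping track of the individual leverages and of a change of scale.

\begin{lem}\label{lem:upper}
There are numbers $0\le c_j\le\min(1,\frac97h_j)$, depending only on $M$, such that for all $z\in(0,\infty)^N$ and $m\in\R^N$,
\[
\sqrt{\det(\Id+M)}\;\E\,e^{-\|z\circ\xi-m\|_M^2/2}\le e^{2d_2}\prod_jz_j^{-c_j}.
\]
\end{lem}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial.

Suppose first that all $h_j\le7/9$, and let $b_j$ be the columns of $M^{1/2}$. Writing the Gaussian factor as a characteristic function bounds the expectation by
\[
\E_\eta\prod_j\bigl(1+z_j^2(b_j^T\eta)^2\bigr)^{-1/2}.
\]
Omit zero columns and apply Lemma~\ref{lem:bl}, in which $c_j=h_j$. For $h=h_j$ and $s=1/(2h)$,
\[
\frac1{\sqrt{2\pi h}}\int_\R(1+z_j^2a^2)^{-s}da=\frac{\sqrt s\,\Gamma(s-\frac12)}{z_j\Gamma(s)}\le\frac1{z_j(1-h)}\le\frac{e^{2h}}{z_j}.
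\]
The first inequality uses $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$. The second uses convexity of $-\ln(1-h)$ and $\ln(9/2)<14/9$. This proves the lemma in this case.

Otherwise choose $j$ with $h_j>7/9$, and set $c_j=1$. Bound the density of $z_j\xi_j$ by $1/z_j$ and integrate this coordinate over $\R$. This produces $z_j^{-1}\sqrt{2\pi/M_{jj}}$ times an expectation of the same form, for the Schur complement $M'$ of $M_{jj}$ in $M$. We have
\[
M_{jj}\det(\Id+M')=\det(\Id+M-e_je_j^T)=h_j\det(\Id+M).
\]
Moreover, $(\Id+M')^{-1}$ is a principal submatrix of $(\Id+M-e_je_j^T)^{-1}\succeq(\Id+M)^{-1}$, so the remaining leverages do not increase. The induction hypothesis applies, and the extra factor is $z_j^{-1}\sqrt{2\pi/h_j}\le z_j^{-1}e^{2h_j^2}$, since $\frac12\ln(18\pi/7)<2(7/9)^2$.
\end{proof}

Taking $z=m=\one$ gives $\ln R\le2d_2$.

\subsection{Expectation values and exponential moments}

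Let $z=\E_{\mathcal V}(\xi)$, and take $c=(c_j)$ from Lemma~\ref{lem:upper}. Jensen's inequality, eq.~\eqref{eq:tilt} and that lemma give
\[
R\le R\;\E_{\mathcal V}\,e^{-\nabla G(z)^T(\xi-z)}\le e^{G(z)+2d_2}\prod_jz_j^{-c_j}.
\]
Together with $\ln R\ge-d_2/3$, this yields
\[
\tfrac12\|z-\one\|_M^2+\sum_j\bigl[z_j-1-(1-c_j)\ln z_j\bigr]\le\tfrac73d_2 .
\]
Put $\delta_j=\sqrt{z_j}-1$. Since $\ln z_j\le2\delta_j$ and $c_j\le1$, the $j$th bracket is at least $(\delta_j+c_j)^2-c_j^2$. Hence
\[
\tfrac12\|z-\one\|_M^2+\|\delta+c\|^2\le\bigl(\tfrac73+\tfrac{81}{49}\bigr)d_2\le4d_2 .
\]
In particular $\|\delta\|\le\frac{23}7\sqrt{d_2}$, and $\|z-\one\|\le2\|\delta\|+\|\delta\|^2\le7\sqrt{d_2}+11d_2$. In the original variables,
\[
\sqrt{2\tau}\,D^{1/2}(\E(x)-\xt)=U(z-\one),
\]
and $U$ has operator norm one. Both inequalities in eq.~\eqref{eq:mean} follow.

The proof of Theorem~\ref{thm:corr} needs a related estimate.

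\begin{lem}\label{lem:mgf}
Let $\nu_M$ be as in eq.~\eqref{eq:nu}, for any positive semidefinite $M$. If $v^T(\Id+M)^{-1}v\le1/4$, then $\int e^{v^Ty}\,\nu_M(dy)\le e^{1/2+3d_2}$.
\end{lem}
\begin{proof}
Replacing $(M,v)$ by $(U^TMU,U^Tv)$ preserves the hypothesis, so we may work in the exponential model. Put $a=(\Id+M)^{-1}v$ and $z_j=1/(1-a_j)$. The hypothesis says that $\|a\|^2+\|a\|_M^2\le1/4$. Completing the square gives
\[
\int e^{-\mathcal V(\xi)+v^T(\xi-\one)}d\xi=e^{\|a\|_M^2/2}\prod_j(z_je^{-a_j})\;\E\,e^{-\|z\circ\xi-\one-a\|_M^2/2}.
\]
For $|a_j|\le1/2$ we have $\ln z_j-a_j\le a_j^2$ and $-\ln z_j\le|a_j|$. By Lemma~\ref{lem:upper} and $\ln R\ge-d_2/3$,
\[
\ln\E_{\mathcal V}\,e^{v^T(\xi-\one)}\le\tfrac14+\tfrac73d_2+\tfrac12\|c\|\le\tfrac12+\tfrac73d_2+\tfrac14\|c\|^2\le\tfrac12+3d_2.\qedhere
\]
\end{proof}

\subsection{Optimality}

Theorem~\ref{thm:limit}, applied with $T=\emptyset$ and $I\ne\emptyset$, shows that the lower base in eq.~\eqref{eq:d1} is optimal. Its proof does not use Theorem~\ref{thm:main}.

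For the upper base, note that every positive definite $M$ and every $\ut\in(-\mu,\mu)^p$ can occur. Indeed, $\ut$ determines $D$ and $\xt$, and we may set $C=D^{1/2}MD^{1/2}$ and $w=\ut+C\xt$. Let all $\utj$ tend to $\mu$. By bounded convergence, any bound valid for the original problem also holds in the exponential model with $N=p$, including for singular $M$.

Take $M=t(\Id-\one\one^T/p)$ and let $t\to\infty$. The Gaussian factor concentrates on the line through $\one$, and
\[
d_1\to p-1,\qquad R\to(2\pi)^{(p-1)/2}\sqrt p\int_0^\infty e^{-pa}da=\frac{(2\pi)^{(p-1)/2}}{\sqrt p}.
\]
Letting $p\to\infty$ excludes every base smaller than $\sqrt{2\pi}$. This completes the proof of Theorem~\ref{thm:main}. \qed

Similarly, $M=t\one\one^T/p$ gives $d_2\to1/p$ and $\ln R\to-\St(p)\sim-1/(12p)$. Together with the example $w=0$ in Section 3, this shows that the order $d_2$ in eq.~\eqref{eq:d2} is attained with either sign, even when all leverages are small.

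\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}

We return to the $p\times p$ matrix $M$ of eq.~\eqref{eq:R}. Put $J=\{j:h_j>1/2\}$ and $\Sigma=(\Id+M)^{-1}$, so that $\Sigma_{jj}=1-h_j$. By the definition of $\varepsilon$,
\begin{equation}\label{eq:small}
\sum_{j\in J}\sqrt{\Sigma_{jj}}\le4\varepsilon,\qquad\tr\Sigma_J\le16\varepsilon^2\le\tfrac12,\qquad\sum_{j\notin J}h_j^2\le\sqrt2\,\varepsilon .
\end{equation}

Let $M_0$ be obtained from $\Id+M$ by subtracting one from each diagonal entry indexed by $J$. The Schur complement of its $J^c$ block is $\Sigma_J^{-1}-\Id$. Hence $M_0$ is positive definite, and
\[
\det M_0=\det(\Id+M)\det(\Id-\Sigma_J),\qquad(M_0^{-1})_J=(\Sigma_J^{-1}-\Id)^{-1}\preceq2\Sigma_J .
\]
In particular $M_J=(M_0)_J$ is invertible. Let $M'=M_{J^c}-M_{J^c,J}M_J^{-1}M_{J,J^c}$. Then $\det M_0=\det M_J\det(\Id+M')$. Since $(\Id+M')^{-1}=(M_0^{-1})_{J^c}\succeq\Sigma_{J^c}$, the leverages of $M'$ are at most the corresponding $h_j$. Let $R'$ be the ratio \eqref{eq:R} formed from $M'$ and $(Y_j)_{j\notin J}$. Appendix~\ref{app:main} and eq.~\eqref{eq:small} give $\ln R'=O(\varepsilon)$.

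Let $\nu$ be the probability measure on $\R^p$ with density proportional to $e^{-\|y\|_M^2/2}\prod_{j\notin J}\phi_j(y_j)$. Gaussian integration over $y_J$ shows that its normalizing constant is $(2\pi)^{|J|/2}R'/\sqrt{\det M_0}$. Therefore
\begin{equation}\label{eq:factor}
R=\frac{R'}{\sqrt{\det(\Id-\Sigma_J)}}\;\prod_{j\in J}\rho_j\;\cdot\;\E_\nu\prod_{j\in J}\frac{\phi_j(y_j)}{\phi_j(0)} .
\end{equation}
The first factor is $1+O(\varepsilon)$. By eq.~\eqref{eq:small} and $|\ln\rho_j|\le1$, the second is $(1+O(\varepsilon))\prod_{j=1}^p\rho_j^{\,h_j^2}$. It remains to estimate the expectation.

Under $\nu$, the vector $y_{J^c}$ has law $\nu_{M'}$. For $j\in J$ we have $y_j=v_j^Ty_{J^c}+\zeta_j$, where $v_j^T$ is the corresponding row of $-M_J^{-1}M_{J,J^c}$, and $\zeta_j$ is a centred Gaussian of variance $(M_J^{-1})_{jj}$, independent of $y_{J^c}$. Block inversion gives
\[
(M_J^{-1})_{jj}+v_j^T(\Id+M')^{-1}v_j=(M_0^{-1})_{jj}\le2\Sigma_{jj}.
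\]
Put $\lambda_j=\sqrt{8\Sigma_{jj}}$. Lemma~\ref{lem:mgf} applies to $\pm v_j/\lambda_j$ and yields
\[
\E_\nu e^{|y_j|/\lambda_j}\le2\exp\bigl(\tfrac18+\tfrac12+3\sqrt2\,\varepsilon\bigr)\le4 .
\]
By eq.~\eqref{eq:small}, $9\sum_{j\in J}\lambda_j\le108\varepsilon\le1$. Eq.~\eqref{eq:lip} and H\"older's inequality now give
\[
\E_\nu\Bigl|\prod_{j\in J}\frac{\phi_j(y_j)}{\phi_j(0)}-1\Bigr|\le\E_\nu e^{9\sum_{j\in J}|y_j|}-1\le\prod_{j\in J}\bigl(\E_\nu e^{|y_j|/\lambda_j}\bigr)^{9\lambda_j}-1\le4^{108\varepsilon}-1=O(\varepsilon).
\]
Substitution in eq.~\eqref{eq:factor} proves the theorem. \qed

\section{Zero-temperature limit: proof of Theorem~\ref{thm:limit}}\label{app:limit}

\subsection{The saddle point}

The vectors $\ut$ and $\xt=C^{-1}(w-\ut)$ are bounded. By eq.~\eqref{eq:saddle}, every limit point $(u,x)$ satisfies $u=w-Cx$, $|u_j|\le\mu$, and $u_j=\mu\sgn x_j$ whenever $x_j\ne0$. These are the optimality conditions for $H$, so $(\ut,\xt)\to(\hat u,\hat x)$.

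To compute the limit of $Z/\hat Z$, we may reflect coordinates so that all $\hat u_j\ge0$. Let $O$ be the complement of $I\cup T$ and put $\delta=\xt-\hat x$, so that $C\delta=\hat u-\ut$. By eq.~\eqref{eq:saddle}, both $(C\delta)_I$ and $\delta_O$ are of order at most $1/\tau$. Eliminating $\delta_I$ shows that $(C\delta)_T-\bar C\delta_T$ is also of order at most $1/\tau$. For $j\in T$ and large $\tau$, we have $\delta_j>0$ and
\[
2\tau\,\delta_j(C\delta)_j=\frac{2\utj}{\mu+\utj}\to1 .
\]
Summing over $T$ and using positive definiteness of $\bar C$ shows that $\sqrt{2\tau}\,\delta_T$ is bounded. Each of its limit points $v$ is positive and solves $v_j(\bar Cv)_j=1$. This system has exactly one positive solution, namely the minimizer of $\frac12v^T\bar Cv-\sum_j\ln v_j$. Thus $V=\diag(v)$ exists and is unique, and $\sqrt{2\tau}\,\delta_T\to v$.

For $j\in I\cup T$ and large $\tau$, we have $D_{jj}=\utj^2/[\tau\xtj^2(\mu^2+\utj^2)]$. Consequently
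\[
D_{jj}\to0\quad(j\in I),\qquad D_{jj}\to v_j^{-2}\quad(j\in T),\qquad D_{jj}\to\infty\quad(j\in O),
\]
the last limit being immediate from eq.~\eqref{eq:Zhat}. If $T=\emptyset$, eq.~\eqref{eq:hbounds} gives $d_1\to|I|$.

\subsection{The partition function}

In eq.~\eqref{eq:R}, integrate over $Y_I=D_I^{1/2}a$. This gives
\[
R=\sqrt{\frac{\det(C+D)}{\det D_{I^c}}}\;\E\int_{\R^{|I|}}\prod_{j\in I}\phi_j\bigl(\sqrt{D_{jj}}\,a_j\bigr)\exp\Bigl(-\tfrac12\bigl\|(a,D_{I^c}^{-1/2}Y_{I^c})\bigr\|_C^2\Bigr)da .
\]
The ratio of determinants tends to $\det C_I\det(\Id+M_*)$. Use the same exponential variables in eq.~\eqref{eq:Y} for all $\tau$. Then $D_T^{-1/2}Y_T\to V(\xi_T^+-\one)$ and $D_O^{-1/2}Y_O\to0$. By eq.~\eqref{eq:phi}, each factor $\phi_j$ tends to $1/e$. The integrand is at most $e^{-\lambda_{\min}(C)\|a\|^2/2}$, so dominated convergence gives
\[
R\to\Bigl(\frac{\sqrt{2\pi}}e\Bigr)^{|I|}\sqrt{\det(\Id+M_*)}\;\E\,e^{-\|\xi_T^+-\one\|_{M_*}^2/2}.
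\]
Since $M_*\one=\one$, we have $\sum_j\xi_j+\frac12\|\xi-\one\|_{M_*}^2=\frac12\|\xi\|_{M_*}^2+\frac12|T|$. This proves eq.~\eqref{eq:limit} for $Q=1$.

\subsection{Generalized partition functions}

Let $x$ have the posterior distribution, and let $\zeta$ be an independent centred Gaussian vector with covariance $C/(2\tau)$. We claim that for large $\tau$,
\begin{equation}\label{eq:Q}
Z[Q]=Z\;\E\,Q(w-Cx+i\zeta).
\end{equation}
For $Q(z)=e^{2\tau v^Tz}$ with $v\in\R^p$, completing the square shows that both sides equal $e^{2\tau v^Tw-\tau v^TCv}$ times the partition function with $w$ replaced by $w-Cv$. Differentiation in $v$ proves eq.~\eqref{eq:Q} for polynomials. For general $Q$, Cauchy's estimates bound the sum of the absolute values of its Taylor terms at $z$ by $2^pae^{4b\|z\|^2}$. For large $\tau$ this majorant is integrable on both sides, which proves the claim.

Finally, $H(x)-H(\hat x)\ge\|x-\hat x\|_C^2$. Integration over a ball of radius $1/\tau$ about $\hat x$ shows that $Ze^{\tau H(\hat x)}$ is at least a positive constant times $\tau^{-p}$. Hence the complement of any fixed neighbourhood of $(x,\zeta)=(\hat x,0)$ makes a vanishing contribution to the expectation in eq.~\eqref{eq:Q}, and has vanishing probability. By continuity $Z[Q]/Z\to Q(\hat u)$. \qed

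\section{The lasso with many predictors: proof of Corollary~\ref{cor}}\label{app:cor}

Let $\Pi$ be the orthogonal projection onto the range of $C$, which is the row space of $A$. Comparing the values of eq.~\eqref{eq:barrier} at $\ut$ and at $0$ gives
\[
\|\ut\|^2/\mu^2\le\tau\,w^TC^+w\le\tau\|y\|^2/(2n)=\tau/2 .
\]
Since $\ut=\Pi\ut$ and $\tau\pi_*\le1$, we have $\utj^2\le\Pi_{jj}\|\ut\|^2\le\mu^2/2$. Thus every $D_{jj}$ lies in $[\tau\mu^2/6,\tau\mu^2]$.

The matrix $P$ is bounded above by the orthogonal projection onto the range of $M$. Therefore
\[
h_j\le\max_{v=\Pi v\ne0}\frac{v_j^2/D_{jj}}{\sum_iv_i^2/D_{ii}}\le6\,\Pi_{jj}.
\]
It follows that $d_2\le6\pi_*d_1\le6n\pi_*$. Now apply eqs.~\eqref{eq:d2} and \eqref{eq:mean}, using $\tau\|v\|_C^2=\|Av\|^2/(2\sigma^2)$. \qed

\end{document}
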